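# Tensor Clustering with Planted Structures of Arbitrary Shape: Sharp Computational Limits from a Single Hardness Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Zhang (2022) located the computational limits of constant high-order clustering (CHC) and rank-one high-order clustering (ROHC) up to factors $n^{\epsilon}$. Their theorem requires all modes to have the same dimension and sparsity, and for CHC recovery it assumes the hardness of another recovery problem, hypergraphic planted dense subgraph (HPDS) recovery.

We determine the polynomial-time limits of detection and recovery in both models, at every order and for arbitrary polynomial dimensions and sparsities. For CHC recovery the modes become recoverable one after another, and for generic shapes with at most one sparse mode we find each threshold with its exact constant. In the balanced dense case we determine the exact order for three of the four problems and leave a factor $\sqrt{\log n}$ for the fourth. All lower bounds follow from one detection conjecture, the partite hypergraphic planted clique conjecture of Brennan and Bresler. We also deduce from it the HPDS recovery conjecture for dense hypergraphs of every order.

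## 1 Introduction

Multiway data are rarely cubical. An expression study may cover a few tissues, hundreds of subjects and many thousands of genes, and a cluster may occupy a very different fraction of each mode. We ask how this shape affects what an efficient algorithm can find. We observe
$$\mathcal Y=\mathcal X+\mathcal Z\in\mathbb R^{n_1\times\cdots\times n_d},$$
where $d\ge2$ is fixed and $\mathcal Z$ has i.i.d. $N(0,1)$ entries.

### 1.1 Problem Formulations

We use the two models of Luo and Zhang (2022).

- **CHC.** $\mathcal X=\lambda'\mathbf 1_{I_1}\otimes\cdots\otimes\mathbf 1_{I_d}$, with $|I_i|=k_i$ and $\lambda'\ge\lambda$.
- **ROHC.** $\mathcal X=\mu' u_1\otimes\cdots\otimes u_d$, with $\mu'\ge\mu:=\lambda\prod_i\sqrt{k_i}$. Each $u_i$ is a unit vector whose support $I_i$ has size in $[k_i/C_1,k_i]$ and whose nonzero entries have magnitude in $[k_i^{-1/2},C_2k_i^{-1/2}]$. Here $C_1,C_2>1$ are fixed.

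The detection problems $\mathrm{CHC}_D$ and $\mathrm{ROHC}_D$ test $\mathcal X=0$ against these classes. The recovery problems $\mathrm{CHC}_R$ and $\mathrm{ROHC}_R$ ask for $(I_1,\dots,I_d)$ exactly. The problem $\mathrm{CHC}_R^{(p)}$ asks only for $I_p$.

The risk is the worst-case sum of the two testing errors, or the worst-case probability of incorrect recovery. A problem is *easy* if some polynomial-time procedure has risk tending to zero. It is *hard* if every polynomial-time procedure has risk at least $1/2-o(1)$.

### 1.2 Main Results

Throughout, $n\to\infty$ and
$$n_i=n^{a_i+o(1)},\qquad k_i=n^{\alpha_i+o(1)},\qquad 0<\alpha_i\le a_i,\qquad \rho_i:=k_i/n_i\to0 .$$
Put $r_i=k_i^2/n_i$ and $s_i=2\alpha_i-a_i$, and order the modes so that $s_1\le\dots\le s_d$. Call mode $i$ *dense* if $s_i>0$ and *sparse* otherwise. Let $R_i=r_i$ for dense modes and $R_i=1$ for sparse modes, and define
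$$G_j=\prod_{i<j}k_i\prod_{i>j}R_i .$$

| Problem | $H$ |
|---|---|
| $\mathrm{CHC}_D$ | $\prod_iR_i$ |
| $\mathrm{CHC}_R^{(p)}$ (take $p=d$ for $\mathrm{CHC}_R$) | $\min_{j\le p}G_j$ |
| $\mathrm{ROHC}_D$ | $\prod_i\sqrt{R_i}$ |
| $\mathrm{ROHC}_R$ | $\min\{\prod_i\sqrt{R_i},\ \min_i\prod_{j\ne i}k_j\}$ |

*Table 1. The polynomial-time boundary is $\lambda^2\approx1/H$.*

**Theorem 1 (Phase Transitions at Every Shape).** Fix $\epsilon>0$. Each problem in Table 1 is easy if $\lambda^2H\ge n^{\epsilon}$. Under Conjecture 1(a) of Section 5.1, it is hard if $\lambda^2H\le n^{-\epsilon}$.

For CHC recovery we can go down to the constant. Fix $p$ and assume the following.

**(G)** All $\alpha_i<a_i$. Among $G_1,\dots,G_p$, exactly one, $G_\ell$, has the smallest exponent. Either $\ell=d$, or $s_{\ell+1}>\max(s_\ell,0)$ and $s_{\ell+1}\ne\alpha_\ell$.

If at most one mode is sparse, (G) fails only on finitely many hyperplanes of exponents. Let $b=a_\ell-\alpha_\ell$ and $\Delta=s_{\ell+1}-s_\ell$, with $\Delta=\infty$ if $\ell=d$. Define
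$$\theta=\begin{cases}\Delta,&\Delta\le 2b/3,\\[2pt] 2\big(\sqrt{2b-\Delta}-\sqrt{b-\Delta}\big)^2,&2b/3<\Delta<b,\\[2pt] 2\big(\sqrt{a_\ell}+\sqrt{\alpha_\ell}\big)^2,&\Delta>b.\end{cases}$$

**Theorem 2 (Sharp Threshold for CHC Recovery).** Assume (G) and fix $\epsilon\in(0,1)$.

1. If $\lambda^2G_\ell\ge(1+\epsilon)\theta\log n$, then recovering $I_1,\dots,I_p$ is easy.
2. If $\lambda^2G_\ell\le(1-\epsilon)\theta\log n$, then $\mathrm{CHC}_R^{(p)}$ is hard under Conjecture 1(a). When $\Delta<b$, it is also hard to find a $k_p$-set containing a fixed positive fraction of $I_p$.

For example, take $n_1=n_2=n_3=n$ and $(k_1,k_2,k_3)=(n^{0.55},n^{0.8},n^{0.85})$. Detection becomes easy at $\lambda^2\approx n^{-1.4}$, and exhaustive search recovers the cluster at $\lambda^2\approx n^{-1.35}$. Efficient recovery of $I_1$ begins at $\lambda^2=2(1+\sqrt{0.55})^2n^{-1.3}\log n$. Efficient recovery of $I_2$ and $I_3$ begins only at $\lambda^2=0.1\,n^{-1.25}\log n$.

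**Theorem 3 (The Balanced Dense Case).** Let $n_i=n$ and $k_i=k=n^{\alpha+o(1)}$ with $1/2<\alpha<1$, and put $r=k^2/n$. Assume Conjecture 1(b) for the hardness statements.

1. $\mathrm{CHC}_D$ is hard if $\lambda^2r^d\to0$ and easy if $\lambda^2r^d\to\infty$.
2. $\mathrm{ROHC}_D$ and $\mathrm{ROHC}_R$ are hard if $\lambda^2r^{d/2}\to0$ and easy if $\lambda^2r^{d/2}\to\infty$.
3. $\mathrm{CHC}_R$ is hard if $\lambda^2r^{d-1}\log n\to0$.

For comparison with part 3, Theorem 8 of Luo and Zhang (2022) shows that $\mathrm{CHC}_R$ is easy once $\lambda^2r^{d-1}$ exceeds a constant.

### 1.3 Comparison with the Balanced Theory and Our Contributions

**(Phase transition diagrams)** With equal $n_i$ and equal $k_i$, Table 1 gives the computational boundaries in Theorems 1 and 2 of Luo and Zhang (2022). Unequal modes produce a staircase of recovery thresholds that the balanced theory does not show. Theorems 2 and 3 above replace the precision $n^\epsilon$ by an exact constant, an exact order, or a factor $\sqrt{\log n}$ in $\lambda$.

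**(Algorithms)** Our CHC algorithm uses each recovered support to strengthen the signal in the remaining modes. At the bottleneck, a very inaccurate estimate of one support can suffice to recover the next one exactly.

**(Hardness conjecture)** We assume nothing about the hardness of recovery. In exchange we use the *partite* form of the hypergraphic planted clique (HPC) conjecture, at fixed orders that exceed $d$. It is at least as strong as the ordinary HPC conjecture, and we do not prove the converse.

**(Proof techniques)** CHC detection is easy in much of the region where recovery is hard, so a reduction to detection against pure noise cannot be tight there. Our reduction first samples noisy information about a support that it does not know. It then uses the clique to draw the support from the posterior. A martingale decomposition splits the signal into parts generated from this information and a remainder small enough to be generated from the hypergraph.

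### 1.4 Related Literature

For matrices, Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018) proved detection lower bounds from planted clique. The closest reduction for recovery is that of Bresler and Jiang (2023). They separated detection from recovery at $d=2$ under the partite conjecture, without reaching the recovery threshold.

Schramm and Wein (2022), Sohn and Wein (2025), and Fu and Sohn (2026) proved recovery lower bounds for low-degree polynomials. The last of these finds the sharp low-degree constant in the symmetric tensor model. Li (2026) derives recovery lower bounds from the low-degree heuristic. Hajek, Wu and Xu (2018) analyze message passing for square and rectangular submatrices.

Several ingredients below are borrowed. Gaussian cloning is from Brennan, Bresler and Huleihel (2018). Encoding a partite clique by design matrices and then whitening the noise is the dense Bernoulli rotation method of Brennan and Bresler (2020). Following a posterior through successive Gaussian observations is the idea of stochastic localization (Eldan, 2013; El Alaoui and Montanari, 2022), and our estimates resemble state evolution for message passing. The thresholding rule in Algorithm 1 parallels the ideal feature selection threshold of Donoho and Jin (2009). The last case of $\theta$ is the classical constant for exact variable selection.

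### 1.5 Organization

Section 2 fixes notation. Sections 3 and 4 give the algorithms, and Section 5 proves the lower bounds. Together they prove Theorems 1–3. Section 6 lists open problems, and the appendices contain the remaining proofs.

## 2 Notation and Definitions

Let $L=\log n$. We write $A\lesssim B$ for $A\le n^{o(1)}B$, and "w.o.p." for "with probability $1-O(n^{-C})$ for every $C$". The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or tensor and the operator norm of a linear map. The tensor $x\otimes_iE$ has $x$ in mode $i$ and $E$ in the other modes. Empty products equal $1$.

A *slice* is obtained by fixing the indices of all sparse modes. It has $N_0=\prod_{i\text{ dense}}n_i$ entries. Put $K_0=\prod_{i\text{ dense}}k_i$.

As in Luo and Zhang (2022), algorithms know the parameters, evaluate explicit expressions exactly, and can sample Gaussians. They may be nonuniform in $n$.

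We use two facts repeatedly. First, by Bernstein's inequality, a sum $S$ of independent $[0,1]$-valued variables satisfies
$$|S-\mathbb ES|\le L\sqrt{\mathbb ES}+L^2\quad\text{w.o.p.}\tag{1}$$
Second, if $W\sim N(z,I)$, $\|\mathcal L\|^2\le w$, and $g$ is an independent standard Gaussian, then
$$\mathcal LW+(wI-\mathcal L\mathcal L^*)^{1/2}g\sim N(\mathcal Lz,wI).\tag{2}$$
In particular, for weights $w_j$ summing to one, we can turn $\mathcal Y$ into independent *copies* with means $\sqrt{w_j}\,\mathcal X$ and unit noise. Every step of Algorithms 1 and 2 uses a fresh copy of constant weight, with thresholds adjusted to the signal strength of that copy.

## 3 High-order Cluster Recovery: Polynomial-time Algorithms

Suppose the supports of the modes in a set $J$ are known, and let $j\notin J$. The procedure $\mathrm{Select}(j,J)$ contracts each mode $i\in J$ with $\mathbf 1_{I_i}/\sqrt{k_i}$, and each other dense mode $i\ne j$ with $\mathbf 1/\sqrt{n_i}$. It then maximizes over the remaining modes other than $j$, and returns the $k_j$ indices with the largest values.

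**Algorithm 1 (Cascade).** For $j=1,\dots,p$, estimate $I_j$ by $\mathrm{Select}(j,\{1,\dots,j-1\})$.

In the setting of Theorem 2, give the copy used at $j=\ell$ a weight $w<1$ with $w(1+\epsilon)>1$. All later modes are dense, so the contraction is a vector $y\in\mathbb R^{n_\ell}$. If $\Delta<b$, replace step $\ell$ by the following.

1. Fix $\gamma$ with $\theta<\gamma<\min\{2b,w(1+\epsilon)\theta\}$. Let $z_0=\min\{2\sqrt\gamma,\ b/\sqrt\gamma+\sqrt\gamma/2\}$ and $S=\{a:y_a\ge z_0\sqrt L\}$.
2. Estimate $I_{\ell+1}$ by $\mathrm{Select}(\ell+1,\{1,\dots,\ell\})$, using $\mathbf 1_S/\sqrt{|S|}$ in mode $\ell$.
3. Estimate $I_\ell$ by $\mathrm{Select}(\ell,\{1,\dots,\ell-1,\ell+1\})$.

**Theorem 4 (Guarantee of Cascade).** Algorithm 1 recovers $I_1,\dots,I_p$ with probability tending to one if $\lambda^2\min_{j\le p}G_j\ge n^\epsilon$, and also under the conditions of Theorem 2(1).

For ROHC, call a slice *flagged* if its squared norm exceeds $N_0+\lambda^2K_0/2$.

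**Algorithm 2 (Scan and Unfold).**

1. Read the supports of the sparse modes from the flagged slices, and restrict these modes to their supports. Let $n_i'$ be the resulting dimensions, and let $i^*$ maximize $n_i'$.
2. For $i\ne i^*$, let $\hat u_i$ be the top left singular vector of the mode-$i$ unfolding.
3. Contract these modes with the $\hat u_i$, and keep the coordinates of magnitude above $L$. They form $\hat I_{i^*}$. Let $\hat u_{i^*}$ be their normalized sign vector.
4. For each $i\ne i^*$, contract all other modes with their estimates and threshold in the same way to obtain $\hat I_i$.

Say that a quantity $H$ is *sufficient* if $\lambda^2H\ge n^\epsilon$ for a fixed $\epsilon>0$, or if all modes are dense and $\lambda^2H\to\infty$.

**Theorem 5 (Guarantee of Scan and Unfold).** If $\prod_i\sqrt{R_i}$ is sufficient and $\lambda^2\min_i\prod_{j\ne i}k_j\ge n^\epsilon$, then Algorithm 2 has vanishing risk for $\mathrm{ROHC}_R$.

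In the easy case of Theorem 3(2) the second condition is automatic, since $\lambda^2k^{d-1}\ge n^{d/2}/k$ eventually.

## 4 High-order Cluster Detection: Polynomial-time Algorithms

For $\mathrm{CHC}_D$, reject if the entries of some slice sum to more than $\lambda K_0/2$. For $\mathrm{ROHC}_D$, reject if some slice is flagged.

**Theorem 6 (Guarantee of the Tests).** Each test has vanishing risk if the corresponding $H$ in Table 1 is sufficient.

## 5 Computational Lower Bounds

**Theorem 7 (Lower Bounds for $\mathrm{CHC}_D$, $\mathrm{ROHC}_D$ and $\mathrm{ROHC}_R$).** The hardness statements for these three problems in Theorems 1 and 3 hold.

**Theorem 8 (Lower Bounds for CHC Recovery).** The hardness statements for CHC recovery in Theorems 1–3 hold, even for uniformly random supports.

In HPDS, a uniformly random $k$-set is planted among $n$ vertices. Each $d$-set is a hyperedge independently, with probability $q_1$ if it lies in the planted set and $q_2$ otherwise. The next theorem is the dense, sublinear case of Conjecture 2 of Luo and Zhang (2022).

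**Theorem 9 (Lower Bound for HPDS Recovery).** Assume Conjecture 1(a). Let $k=o(n)$, $\liminf\log_nk\ge1/2$ and $n^{-o(1)}\le q_2<q_1\le1-\Omega(1)$. Recovery of the planted set is hard if
$$\limsup\ \log_n\frac{k^{d-1}(q_1-q_2)}{\sqrt{q_2(1-q_2)}}<\frac{d-1}2 .$$

### 5.1 Partite Hypergraphic Planted Clique Detection

Split $N=\kappa'B$ vertices into $\kappa'$ known blocks of size $B$. Under $H_0$, each $D$-set of vertices is a hyperedge independently with probability $1/2$. Under $H_1$, we also pick one uniform vertex from each block and add all hyperedges among the picked vertices.

**Conjecture 1 (Partite HPC).** For every fixed $D$, this testing problem is hard

- (a) if $\kappa'\le B^{1-c}$ for a constant $c>0$;
- (b) more generally, if $\kappa'=o(B)$, that is, $\kappa'=o(\sqrt N)$.

Form (b) is the hypergraph part of Conjecture 2.3 of Brennan and Bresler (2020), with the risk bound weakened to $1/2$. Form (a) has the polynomial slack used by Luo and Zhang.

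### 5.2 Tools for Average-case Reduction

Fix an integer $u\ge1$ and let $D=3ud+2$. Let $\kappa=n^{\Theta(1)}$ and $\omega\le n^{O(1)}$ be positive integers, and put $B=\omega\kappa$. We use the partite problem with $(D+1)\kappa$ blocks of size $B$. Let $\xi\in\{0,1\}^{\kappa B}$ indicate the clique vertices in the first $\kappa$ blocks, and put $\Xi=(1,\xi)^{\otimes u}$. One coordinate of $\Xi$ always equals $1$.

**Lemma 1 (Gaussian Form).** There is a constant $c_0>0$ such that, with $\nu^2=c_0\omega^{-D}$, a polynomial-time map sends the hypergraph to a pair $(W,W')$ with the following law, up to $o(1)$ in total variation. Under $H_0$, the two are independent standard Gaussians. Under $H_1$, given the clique, they are independent with
$$W\sim N(\nu\,\Xi^{\otimes d},I),\qquad W'\sim N(\nu\,\Xi,I).$$

From now on we treat these laws as exact. We use two choices of parameters.

- **(P1)** For a small fixed $\eta>0$, take $\kappa=\lceil n^\eta\rceil$, $u>\max_ia_i/\eta$ and $\omega=\lceil n^{\eta/D}\rceil$. Then $\nu^2=n^{-\eta+o(1)}$ and $\omega^u\lesssim n^\eta$, and Conjecture 1(a) applies.
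- **(P2)** Take $u=1$ and let $\omega\le L$ tend to infinity as slowly as needed. Conjecture 1(b) applies.

We assume the applicable form of the conjecture in the rest of this section.

**Lemma 2 (Verification).** Suppose a polynomial-time procedure reads $W$ and outputs a list of unit vectors. Under $H_1$, the probability that some $g$ in the list has $\nu\langle g,\Xi\rangle\ge2L$ is at most $1/2+o(1)$.

**Lemma 3 (Encoding).** Let $x\in\{-1,0,1\}^{n_i}$ have independent coordinates with known laws, and let $\sigma$ be the vector of their variances. Without knowing $\xi$, one can sample a matrix $U$ such that $\mathbb Ex+U\Xi$ has the law of $x$ for every $\xi$. Moreover, w.o.p.,

- $\|U\|^2\lesssim n^\eta(1+\|\sigma\|)$ under (P1);
- $\|U\|^2\le C(B\max_a\sigma_a+L^2)$ under (P2) with $\kappa=\lceil\sqrt{n_i}\rceil$.

If the coordinates are symmetric, the same draws give a matrix $U'$ obeying the same bounds, such that $U'\Xi$ is the centered indicator of the support of $U\Xi$.

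Finally we need estimates for a scalar channel. For $x$ with i.i.d. $\mathrm{Bernoulli}(\rho_i)$ coordinates, let
$$\psi_i(\tau)=\mathbb E\big\|\mathbb E[x\mid\sqrt\tau x+g]\big\|^2,\qquad g\sim N(0,I_{n_i}).$$
Independent observations of this kind combine by adding their values of $\tau$. The mean squared error of the posterior mean is $k_i-\psi_i(\tau)$. Under (G), define
$$h(\gamma)=\begin{cases}\gamma,&\gamma\le2b/3,\\ b-(b-\gamma/2)^2/(2\gamma),&2b/3\le\gamma\le2b,\\ b,&\gamma\ge2b.\end{cases}$$
This function increases strictly on $(0,2b]$, and $h(\theta)=\Delta$ when $\Delta<b$.

**Lemma 4 (Posterior Estimates).**

1. $\psi_i(0)=r_i$ and $\psi_i(\tau+\delta)\le e^\delta\psi_i(\tau)$.
2. If $\tau=(\gamma+o(1))L$ with $\gamma>0$, then $\psi_\ell(\tau)\lesssim n^{s_\ell+h(\gamma)}$. If also $\gamma<2(\sqrt{a_\ell}+\sqrt{\alpha_\ell})^2$, then $k_\ell-\psi_\ell(\tau)\ge n^{\Omega(1)}$.

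### 5.3 The Reduction to CHC Recovery

In this subsection we allow $d=1$. Fix positive numbers $\delta_{i,t}$ for $0\le t\le T$, and positive weights $w_0,\dots,w_T,w_*$ summing to one.

Let the vectors $x_i$ have independent $\mathrm{Bernoulli}(\rho_i)$ coordinates, and let $y_{i,t}=\sqrt{\delta_{i,t}}\,x_i+g_{i,t}$ with independent standard Gaussian noise. For $0\le t\le T+1$, put
$$m_{i,t}=\mathbb E[x_i\mid y_{i,0},\dots,y_{i,t-1}],\qquad M_{i,t}=\bigotimes_{j\ne i}m_{j,t},\qquad E_{i,t}=M_{i,t}-M_{i,t-1},$$
where $M_{i,-1}=0$. Write $m_i=m_{i,T+1}$ and $v_i=x_i-m_i$.

Expand $\bigotimes_i(m_i+v_i)$ and use $\sum_{t\le T}E_{i,t}=M_{i,T}$. This gives the identity
$$\lambda\bigotimes_ix_i=\mathcal C+\sum_{t=0}^T\mathcal X_t+\mathcal X_*,\tag{3}$$
where
$$\mathcal C=\lambda\bigotimes_im_i-\lambda\sum_im_i\otimes_iM_{i,T},\qquad \mathcal X_t=\lambda\sum_ix_i\otimes_iE_{i,t},$$
$$\mathcal X_*=\lambda\sum_iv_i\otimes_iE_{i,T+1}+\lambda\sum_{A\subseteq[d],\,|A|\ge2}\ \bigotimes_{i\in A}v_i\otimes\bigotimes_{i\notin A}m_i .$$

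The tensor $\mathcal C$ can be computed from $y$. The tensor $\mathcal X_t$ is the image of $(\sqrt{\delta_{i,t}}\,x_i)_i$ under the map
$$\mathcal L_t(z_1,\dots,z_d)=\lambda\sum_i\delta_{i,t}^{-1/2}z_i\otimes_iE_{i,t},\qquad \|\mathcal L_t\|^2\le\sum_i\frac{\lambda^2\|E_{i,t}\|^2}{\delta_{i,t}}.\tag{4}$$
The essential point is that $\mathcal L_t$ depends only on observations made before round $t$.

If $v_i=U_i\Xi$ for all $i$, then $\mathcal X_*=\mathcal L_*\Xi^{\otimes d}$ for a known linear map $\mathcal L_*$. In each term, this map applies $U_i$ to the $i$th factor if $v_i$ occurs, and reads the constant coordinate of the other factors. Hence
$$\|\mathcal L_*\|\le\lambda\sum_i\|U_i\|\|E_{i,T+1}\|+\lambda\sum_{|A|\ge2}\prod_{i\in A}\|U_i\|\prod_{i\notin A}\|m_i\|.\tag{5}$$

**Algorithm 3 (Randomized Polynomial-time Reduction).** The input is $W$.

1. Sample $y$ from its marginal law and compute all $m_{i,t}$.
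2. Apply Lemma 3 to the posterior law of each $x_i$, which is a product law, to obtain independent matrices $U_i$.
3. Apply (2) to $(y_{i,t})_i$ with map $\mathcal L_t$ and variance $w_t$, for each $t$. Apply (2) to $W$ with map $\mathcal L_*/\nu$ and variance $w_*$. Abort if a norm condition in (2) fails.
4. Output $\mathcal C$ plus the sum of these $T+2$ tensors.

The planted vectors are *defined* by $x_i=m_i+U_i\Xi$, and the algorithm does not know them. For every fixed $\xi$, the pair $(x,y)$ has exactly the joint law described above. Let $\mathcal K$ be the event that each $x_i$ has exactly $k_i$ ones. Since $k_i$ is a mode of the binomial law, $\mathbb P(\mathcal K)\ge\prod_i(n_i+1)^{-1}$. Events holding w.o.p. therefore still hold w.o.p. given $\mathcal K$.

**Lemma 5 (Guarantee of the Reduction).** Fix $p$, and let $V_p=k_p-\psi_p(\sum_t\delta_{p,t})$. Suppose $V_p\ge n^{\Omega(1)}$ and that, given $\mathcal K$, with probability $1-o(1)$,
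$$\|\mathcal L_t\|^2\le w_t\ \ (0\le t\le T),\qquad\|\mathcal L_*\|^2\le\nu^2w_*,\qquad L^3\|U_p\|^2\le\nu^2V_p.\tag{6}$$
Then, for CHC with strength $\lambda$ and uniformly random supports, every polynomial-time estimator $\hat x$ and every fixed $\epsilon>0$ satisfy
$$\mathbb P\big(\|\hat x-\mathbf 1_{I_p}\|^2\le(1-\epsilon)V_p\big)\le1/2+o(1).\tag{7}$$

*Proof.* **Step 1: the law of the output.** Work under $H_1$ and fix $\xi$. For the analysis only, whenever a norm condition fails, replace that stage by its intended mean plus fresh noise of the intended variance. Given $\mathcal K$, this changes the output with probability $o(1)$.

Condition on $x$, the observations before round $t$, and the auxiliary noise used before stage $t$. Then $\mathcal L_t$ is fixed and $(g_{i,t})_i$ is standard Gaussian. By (2), stage $t$ returns $\mathcal X_t+\sqrt{w_t}\mathcal Z_t$, where $\mathcal Z_t$ is conditionally standard Gaussian.

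Likewise, given $x$, $y$, the $U_i$ and all earlier noise, the last stage returns $\mathcal X_*+\sqrt{w_*}\mathcal Z_*$ with $\mathcal Z_*$ standard Gaussian. Thus $\mathcal Z_0,\dots,\mathcal Z_T,\mathcal Z_*$ are independent of one another and of $x$. By (3), the output is $\lambda\bigotimes_ix_i+\mathcal Z$ with $\mathcal Z$ standard Gaussian and independent of $x$. Given $\mathcal K$, this is CHC with uniform supports.

**Step 2: from an estimator to the clique.** By (1), $\|v_p\|^2=(1+o(1))V_p$ w.o.p. Put $z=\hat x-m_p$. On the event in (7), we have $\|z-v_p\|^2\le(1-\epsilon/2)\|v_p\|^2$. Hence $z\ne0$ and
$$2\langle z,v_p\rangle\ge\|z\|^2+\tfrac\epsilon2\|v_p\|^2\ge\sqrt{2\epsilon}\,\|z\|\|v_p\| .$$
The unit vector $g=U_p^\top z/\|U_p^\top z\|$ is computable, and by (6) it satisfies
$$\nu\langle g,\Xi\rangle\ge\nu\sqrt{\epsilon/2}\,\|v_p\|/\|U_p\|\ge2L .$$

Run Algorithm 3 and the estimator $n\prod_i(n_i+1)$ times, with the same $W$ and fresh randomness, and list the vectors $g$. With probability $1-o(1)$, some run satisfies $\mathcal K$. Whether a run satisfies $\mathcal K$ does not depend on the noise in $W$, so the first such run has the conditional law analyzed above. If (7) failed along a subsequence, the list would contradict Lemma 2. ∎

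**Proposition 1.** Assume Conjecture 1(a). Let $1\le Q_1\le\dots\le Q_d$ be fixed powers of $n$, let $1\le\delta=O(L)$, and let $c\in(0,1)$ be fixed. Suppose that

1. $r_i\lesssim Q_i$ for all $i$, and $\psi_1(\delta)\lesssim Q_1$;
2. $\lambda^2\prod_{j\ge2}r_j\le(1-c)\delta$;
3. if $d\ge2$, then $\Lambda:=\lambda^2\prod_jQ_j\le n^{-c}\sqrt{Q_1Q_2}$.

Then there are $\tau_1=\delta+O(1)$ and $\tau_2,\dots,\tau_d=O(1)$ such that (7) holds with $V_p=k_p-\psi_p(\tau_p)$ whenever $V_p\ge n^{\Omega(1)}$.

*Proof.* Let $e_t=\max\{1,n^{-ct/2}\sqrt{Q_1}\}$, and fix a constant $T$ with $e_T=1$. Set $\delta_{1,0}=\delta$, and set $\delta_{i,t}=e_t/\sqrt{Q_i}\le1$ in all other cases. Put $\tau_i=\sum_t\delta_{i,t}$. Take $w_0=1-c/2$, make the other weights equal, and use (P1). We verify (6).

By Lemma 4, $\mathbb E\|m_{i,t}\|^2\lesssim Q_i$. Since $m_{i,t}$ is a martingale, for $(i,t)\ne(1,0)$ the same lemma gives
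$$\mathbb E\|m_{i,t+1}-m_{i,t}\|^2\le(e^{\delta_{i,t}}-1)\,\mathbb E\|m_{i,t}\|^2\lesssim e_t\sqrt{Q_i}.$$
For $(i,t)=(1,0)$, the left side is at most $\psi_1(\delta)\lesssim Q_1=e_0\sqrt{Q_1}$. By (1), all these bounds also hold w.o.p. without expectations.

Condition 3 gives $\Lambda\le n^{-c}\sqrt{Q_iQ_j}$ for all $i\ne j$. Changing one factor of $M_{i,t}$ at a time, we obtain, for $1\le t\le T+1$,
$$\lambda^2\|E_{i,t}\|^2\lesssim e_{t-1}\sum_{j\ne i}\frac{\Lambda}{Q_i\sqrt{Q_j}}\lesssim\frac{n^{-c}e_{t-1}}{\sqrt{Q_i}}.\tag{8}$$
Since $e_{t-1}\le n^{c/2}e_t$, (4) gives $\|\mathcal L_t\|^2\lesssim n^{-c/2}$ for $1\le t\le T$.

For $t=0$ we have $\|E_{i,0}\|^2=\prod_{j\ne i}r_j$. The term $i=1$ in (4) is at most $1-c$. Every other term is $\lesssim\Lambda/\sqrt{Q_1Q_i}\le n^{-c}$. Thus $\|\mathcal L_0\|^2\le w_0$.

The posterior variances in mode $i$ are bounded coordinatewise by $m_i$, so Lemma 3 gives $\|U_i\|^2\lesssim n^\eta\sqrt{Q_i}$. By (5) and (8),
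$$\|\mathcal L_*\|^2\lesssim n^{\eta-c}+n^{d\eta}\sum_{|A|\ge2}\frac{\Lambda}{\prod_{i\in A}\sqrt{Q_i}}\lesssim n^{d\eta-c}.$$
This is at most $\nu^2w_*$ when $(d+1)\eta<c$.

Finally, the posterior variances in mode $p$ satisfy $\|\sigma\|^2\le\sum_a\sigma_a\lesssim V_p$ by (1). Hence $\|U_p\|^2\lesssim n^\eta\sqrt{V_p}$, which gives the last condition in (6) for small $\eta$. ∎

### 5.4 Proofs of Computational Lower Bounds

**Proof of Theorem 8.** We begin with three observations.

First, by (2) we can decrease the signal strength, so it suffices to prove hardness at the largest permitted $\lambda$.

Second, (7) rules out exact recovery. If $V_p=(1-o(1))k_p$, it also rules out a $k_p$-set $\hat I$ with $|\hat I\cap I_p|\ge\epsilon k_p$, because $\hat x=\epsilon\mathbf 1_{\hat I}$ would have squared error at most $(1-\epsilon^2)k_p$.

Third, we may remove the modes before any $\ell\le p$. Let $\mathcal Y'$ be an instance on modes $\ell,\dots,d$ with strength $\lambda\prod_{j<\ell}\sqrt{k_j}$. Choose $I_1,\dots,I_{\ell-1}$ uniformly, and put $f=\bigotimes_{j<\ell}\mathbf 1_{I_j}/\sqrt{k_j}$. Add to $f\otimes\mathcal Y'$ standard Gaussian noise on the orthogonal complement of $\{f\otimes\cdot\}$. The result is an instance of the original problem with strength $\lambda$. After renumbering, we may therefore assume $\ell=1$, with the value of $\lambda^2G_\ell$ unchanged.

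*Theorem 1.* Choose $\ell\le p$ minimizing $G_\ell$, passing to a subsequence if needed. We may assume $\ell=1$ and $\lambda^2\prod_{j\ge2}R_j=n^{-\epsilon}$. Proposition 1 applies with $Q_i=n^{\max(s_i,0)}$, $\delta=1$ and $c=\min(\epsilon,1)/2$. By Lemma 4, $V_p=k_p-O(r_p)=(1-o(1))k_p$.

*Theorem 2.* We may assume $\ell=1$ and $\lambda^2\prod_{j\ge2}r_j=(1-\epsilon)\theta L$. Take
$$\gamma=(1-\epsilon/2)\theta,\qquad\delta=\gamma L,\qquad Q_1=n^{\max\{0,\,s_1+h(\gamma)\}},\qquad Q_i=n^{s_i}\ \ (i\ge2).$$
Conditions 1 and 2 of Proposition 1 hold for small $c$, by Lemma 4. We have $h(\gamma)<\Delta$: this follows from $\gamma<\theta$ when $\Delta<b$, and from $h\le b$ otherwise. If a second mode remains, then $s_2>0$, so $Q_2/Q_1$ is a positive power of $n$. Since $\Lambda\lesssim Q_1$, condition 3 holds as well.

For $p>1$, we have $V_p=(1-o(1))k_p$. For $p=1$, Lemma 4 gives $V_1\ge n^{\Omega(1)}$, because $\gamma<\theta\le2(\sqrt{a_1}+\sqrt{\alpha_1})^2$. If $\Delta<b$, then $s_1+h(\gamma)<\alpha_1$, so $V_1=(1-o(1))k_1$.

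*Theorem 3.* Put $\Lambda=\lambda^2r^{d-1}=o(1/L)$. Use (P2) with $\kappa=\lceil\sqrt n\rceil$ and $\omega^{d+D}\Lambda\to0$. Let $\delta_{i,t}=\delta_t=e^{-t}/L$, and let $T\le L$ be the largest index with $\delta_T\ge r^{-1/2}$. Take $w_0=w_*=1/3$ and $w_t=1/(3T)$ for $1\le t\le T$.

Here $\tau:=\sum_t\delta_t\le2/L$ and $\delta_tr\ge\sqrt r$. Lemma 4 and (1) give, w.o.p.,
$$\|m_{i,t}\|^2\le Cr,\qquad\|m_{i,t+1}-m_{i,t}\|^2\le C\delta_tr .$$
Hence $\lambda^2\|E_{i,t}\|^2\le C\Lambda\delta_{t-1}$ for $t\ge1$. By (4), $\|\mathcal L_t\|^2\le C\Lambda\le w_t$ for $1\le t\le T$, and $\|\mathcal L_0\|^2\le d\Lambda L\to0$.

The posterior log-odds of a coordinate differ from the prior log-odds by $\pm\tau/2+N(0,\tau)$. Given any $x$, all these Gaussian terms are at most $3$, except with probability at most $dn^{-5/4}$. On that event every coordinate of $m_i$ is at most $Ck/n$, and Lemma 3 gives $\|U_i\|^2\le C\omega\sqrt r$.

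Since $\delta_T<e\,r^{-1/2}$, (5) yields
$$\|\mathcal L_*\|^2\le C\Lambda\delta_T\,\omega\sqrt r+C\lambda^2\sum_{j=2}^d(\omega\sqrt r)^jr^{d-j}\le C'\omega^d\Lambda=o(\nu^2).$$
Finally, $V_p=(1-o(1))k$ and $k/\sqrt r=\sqrt n$. All of (6) holds, and Lemma 5 applies. ∎

**Proof of Theorem 9.** Pass to a subsequence along which $\log_nk\to\alpha\ge1/2$. Let $\Phi$ be the standard normal distribution function, and put $\lambda=\Phi^{-1}(q_1)-\Phi^{-1}(q_2)$. The derivative of $\Phi^{-1}$ at $q$ is $O(1/\min(q,1-q))$, so $\lambda\lesssim q_1-q_2$. Hence $\lambda^2(k^2/n)^{d-1}\le n^{-\epsilon}$ for some $\epsilon>0$.

Run Algorithm 3 with a single vector $x$, a single sequence $y_t$ and a single matrix $U$, shared by all modes. Use the parameters from the case of Theorem 1, which agree across modes. Identity (3) and bound (5) are unchanged. Bound (4) grows by at most a factor $d$, which is harmless because all $\|\mathcal L_t\|$ tend to zero here. The proofs of Lemma 5 and Proposition 1 do not otherwise use independence between modes.

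It is therefore hard to recover a uniform $k$-set $I$ from $\lambda\mathbf 1_I^{\otimes d}+\mathcal Z$. Declare $\{i_1<\dots<i_d\}$ a hyperedge when the corresponding entry exceeds $-\Phi^{-1}(q_2)$. This produces exactly the HPDS law. ∎

**Proof of Theorem 7.** *$\mathrm{CHC}_D$.* For $0\le j\le u$, the coordinates of $\Xi$ include $\xi^{\otimes j}$. This vector consists of $\kappa^j$ blocks of size $B^j$, each containing exactly one $1$.

For mode $i$, choose $j$ with $B^j\le n_i/k_i$. Write $k_i$ as a sum of $\kappa^j$ nonnegative integers, one per block, each at most $\lceil k_i/\kappa^j\rceil$. Assign to every coordinate of a block a subset of $[n_i]$ of the corresponding size, with all these subsets disjoint. This uses $k_iB^j\le n_i$ indices. Let $U_i$ have their indicators as columns, and zero columns elsewhere. Then $U_i\Xi$ is the indicator of a $k_i$-set, and $\|U_i\|^2\le\lceil k_i/\kappa^j\rceil$.

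Under (P1), take the largest such $j$. Then $\kappa^j\ge n_i/(k_iB\omega^u)$, so $\|U_i\|^2\lesssim n^{3\eta}R_i$. For Theorem 3, use (P2) with $\kappa=\lfloor n/(k\omega)\rfloor$ and $j=1$, so that $\|U_i\|^2\le C\omega r$.

For small $\eta$, or slowly growing $\omega$, the map $(\lambda/\nu)\bigotimes_iU_i$ has norm at most $1$. Applying (2) to $W$ sends $H_0$ to pure noise and $H_1$ to a mixture of CHC alternatives. This proves hardness.

*$\mathrm{ROHC}_D$.* Apply Lemma 3 to symmetric coordinates that are nonzero with probability $(1-1/L)\rho_i$. It gives $x_i=U_i\Xi$ with $\|U_i\|^2\lesssim n^\eta\sqrt{R_i}$ under (P1), and $\|U_i\|^2\le C\omega\sqrt r$ under (P2). By (1), the support of $x_i$ has size in $[(1-2/L)k_i,k_i]$ w.o.p. Then $2\lambda\bigotimes_ix_i$ belongs to the ROHC class. The map $(2\lambda/\nu)\bigotimes_iU_i$ has norm at most $1$ w.o.p., and we conclude as before.

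*$\mathrm{ROHC}_R$.* First suppose that $\lambda^2\prod_i\sqrt{R_i}$ satisfies the hardness condition, and use the same reduction. A correctly recovered support gives us $z=U_1'\Xi$, with $\|z\|^2\ge k_1/2$. The unit vector $g$ in the direction of $U_1'^\top z$ satisfies
$$\nu\langle g,\Xi\rangle\ge\nu\|z\|/\|U_1'\|\ge2L,$$
because $k_1/\sqrt{R_1}$ has a positive exponent and $\eta$ can be taken small. By Lemma 2, recovery succeeds with probability at most $1/2+o(1)$.

In the remaining case, $\lambda^2\prod_{j\ne i}k_j\to0$ for some $i$. Two CHC signals that differ by one exchanged index in mode $i$ both lie in the ROHC class. Their squared distance is $2\lambda^2\prod_{j\ne i}k_j\to0$, so every procedure has risk at least $1/2-o(1)$. ∎

## 6 Discussion and Future Work

We have determined the polynomial-time boundaries of both clustering models for arbitrary shapes, with exact constants for CHC recovery under (G). Three questions remain open here. First, (G) excludes the balanced case, where our reduction does not reach a constant-level threshold like the one Fu and Sohn (2026) prove for low-degree polynomials. Second, Lemma 3 uses the fact that each block contains exactly one clique vertex, and we do not know whether the ordinary HPC conjecture suffices. Third, Theorem 9 does not cover polynomially small edge densities.

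## Appendix A. Proofs for the Polynomial-time Algorithms

### A.1 Proof of Theorem 4

After the contractions in $\mathrm{Select}(j,J)$, the entries have unit variance and mean zero off the support. On the support, their mean is positive and its square is at least a constant times
$$\lambda^2\prod_{i\in J}k_i\prod_{i\notin J\cup\{j\}}R_i.\tag{9}$$
The largest noise entry is $O(\sqrt L)$ with probability tending to one. So Select succeeds whenever (9) is at least a positive power of $n$. This proves the first claim, and also covers all steps $j\ne\ell$ under (G).

At step $\ell$ we have $y=\sqrt\tau\,\mathbf 1_{I_\ell}+g$ with $\tau\ge w(1+\epsilon)\theta L$. If $\Delta>b$, the noise is at most $\sqrt{(2a_\ell+o(1))L}$ off the support and at least $-\sqrt{(2\alpha_\ell+o(1))L}$ on it. The largest $k_\ell$ coordinates are then exactly $I_\ell$.

Now let $\Delta<b$. Since $\gamma<2b$, we have $z_0>\sqrt\gamma$. Put
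$$f_1=\alpha_\ell-(z_0-\sqrt\gamma)^2/2,\qquad f_0=a_\ell-z_0^2/2 .$$
The choice of $z_0$ gives $f_0\ge f_1$ and $2f_1-f_0=s_\ell+h(\gamma)>s_{\ell+1}>0$. In particular $f_1>0$. Gaussian tail estimates and (1) give $|S\cap I_\ell|\gtrsim n^{f_1}$ and $|S\setminus I_\ell|\lesssim n^{f_0}$. Therefore
$$\frac{|S\cap I_\ell|^2}{|S|}\gtrsim n^{s_\ell+h(\gamma)}.$$
In step 2 this ratio replaces $k_\ell$ in (9), which is then $\gtrsim n^{h(\gamma)-\Delta}$. So $I_{\ell+1}$ is recovered. In step 3, (9) is $\gtrsim k_{\ell+1}/r_{\ell+1}=n_{\ell+1}/k_{\ell+1}$, which has a positive exponent by (G). So $I_\ell$ is recovered too. ∎

### A.2 Proof of Theorem 6

A slice sum has variance $N_0$. Its mean is zero under the null, and at least $\lambda K_0$ for a slice meeting a CHC cluster. Since $\lambda^2K_0^2/N_0=\lambda^2\prod_iR_i$, a union bound proves the first claim.

The squared norm of the noise in a slice differs from $N_0$ by $O_P(\sqrt{N_0})$, and by $O(L^2\sqrt{N_0})$ w.o.p. A signal of norm $\vartheta$ adds $\vartheta^2+2\vartheta N(0,1)$. Every slice meeting an ROHC cluster has
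$$\vartheta^2\ge\lambda^2K_0=\lambda^2\sqrt{N_0}\prod_i\sqrt{R_i}.$$
When all modes are dense there is only one slice. Thus, under either form of sufficiency, the flagged slices are exactly those meeting the cluster, with probability tending to one. ∎

### A.3 Proof of Theorem 5

Step 1 succeeds by Section A.2. After the restriction,
$$\mu^2\Big/\sqrt{\textstyle\prod_in_i'}\ \ge\ \lambda^2\prod_i\sqrt{R_i}\to\infty .$$
For $i\ne i^*$, the unfolding is an $n_i'\times q$ matrix $A=\vartheta u_iv^\top+Z$, with $n_i'\le q$, $\|v\|=1$ and $\vartheta\ge c\mu$. Standard bounds for Gaussian matrices give
$$\|AA^\top-qI-\vartheta^2u_iu_i^\top\|=O_P\big(\vartheta\sqrt{n_i'}+\sqrt{n_i'q}\big)=o_P(\vartheta^2).$$
Hence $|\langle\hat u_i,u_i\rangle|\to1$ in probability.

In step 3, each coordinate in the support has mean of magnitude at least $c\mu/\sqrt{k_{i^*}}\ge cn^{\epsilon/2}$. The support and the signs are therefore correct, up to one global sign. This gives $|\langle\hat u_{i^*},u_{i^*}\rangle|\ge C_1^{-1/2}$, and the same argument applies in step 4. ∎

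## Appendix B. Proofs of the Reduction Lemmas

### B.1 Proof of Lemma 1

Divide the last $D\kappa$ blocks into $D$ groups of $\kappa$ blocks. Let $S$ be a set of at most $ud$ vertices from the first $\kappa$ blocks, and put $j=D-|S|$. Count the present hyperedges that consist of $S$ and one vertex from each of the first $j$ groups.

There are $M=(\kappa B)^j$ candidates, and different sets $S$ use disjoint families of candidates. Under $H_1$, if $S$ lies in the clique, exactly $\kappa^j=\omega^{-j/2}\sqrt M$ candidates are forced to be present. Otherwise none is.

Add an independent uniform variable on $[-1/2,1/2]$ to the count, subtract $M/2$, and divide by $\sqrt M/2$. By the local limit theorem for the symmetric binomial law, the result is within $O(M^{-1/2})$ in total variation of $N(\omega^{-j/2},1)$ in the first case, and of $N(0,1)$ in the second. There are at most $(\kappa B+1)^{ud}$ sets $S$, and $j\ge2ud+2$. The total error is therefore $o(1)$.

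Each coordinate of $(\Xi^{\otimes d},\Xi)$ indicates whether some such $S$ lies in the clique, and each $S$ occurs at most $1/c_0:=2(ud+1)^{ud}$ times. Copy the statistic of $S$ to these coordinates, multiplied by $\nu\omega^{j/2}$. This linear map has norm at most $1$, so (2) finishes the proof. ∎

### B.2 Proof of Lemma 2

Reject $H_0$ if $\langle g,W'\rangle>L$ for some $g$ in the list. The noise in $W'$ is independent of the list. Under $H_0$, the rejection probability is at most $n^{O(1)}e^{-L^2/2}=o(1)$. Under $H_1$, a vector with $\nu\langle g,\Xi\rangle\ge2L$ causes rejection with probability $1-o(1)$. The claim follows from Conjecture 1. ∎

### B.3 Proof of Lemma 3

We use the following consequence of Corollary 3.12 and Remark 3.13 of Bandeira and van Handel (2016). Let $A$ have at most $M$ rows and columns, with independent centered entries bounded by $2$ and of variance at most $q$. Then
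$$\mathbb P\big(\|A\|\ge C\sqrt{Mq}+t\big)\le2Me^{-t^2/C}.$$

To encode a group of $N'$ coordinates at level $j\le u$, split it into $\kappa^j$ parts of size at most $\lceil N'/\kappa^j\rceil$. Pair these parts with the blocks of $\xi^{\otimes j}$. For each pair, fill the $B^j$ columns with independent copies of that part of $x-\mathbb Ex$. Set all other entries to zero.

Multiplication by $\Xi$ selects one column for each part, so the law is correct for every $\xi$. The matrix is block diagonal. If the variances in the group are at most $q$, its squared norm is, w.o.p., at most
$$C\big(q\max\{B^j,\lceil N'/\kappa^j\rceil\}+L^2\big).\tag{10}$$
Under (P2), a single group with $j=1$ gives the stated bound.

Under (P1), form one group from the coordinates with $\sigma_a\le q:=1/n_i$. Divide the others into $O(L)$ groups according to dyadic ranges $\sigma_a\in(q/2,q]$. Every group satisfies $q\sqrt{N'}\le1+2\|\sigma\|$.

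Encode each nonempty group at the largest level $j$ with $\kappa^j\le\sqrt{N'}$. Then $B^j\le\omega^u\sqrt{N'}$ and $\lceil N'/\kappa^j\rceil\le2\kappa\sqrt{N'}$, so (10) is $\lesssim n^\eta(1+\|\sigma\|)$. Stacking the groups costs a factor $O(L)$ in the squared norm.

For symmetric coordinates, obtain $U'$ by replacing each sampled entry with its absolute value minus the mean of that absolute value. This does not increase the variances, so the same bounds apply. ∎

### B.4 Proof of Lemma 4

Consider one coordinate with current posterior probability $q$. A further observation with parameter $\delta$ and likelihood ratio $\mathcal R$ updates it to $q'=q\mathcal R/(1-q+q\mathcal R)$. Let $\mathbb E_1$ denote expectation given that the coordinate equals $1$. Then $\mathbb E_1\mathcal R=e^\delta$, and concavity in $\mathcal R$ gives
$$\mathbb E(q')^2=q\,\mathbb E_1q'\le\frac{q^2e^\delta}{1-q+qe^\delta}\le q^2e^\delta .$$
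This proves part 1.

For part 2, start from $q=\rho_\ell\le1/2$ and use a single observation with parameter $\tau$. Under $\mathbb P_1$, $\log\mathcal R\sim N(\tau/2,\tau)$. For every $z\in[0,1]$ we have $q'\le(2\rho_\ell\mathcal R)^z$, so
$$\psi_\ell(\tau)=k_\ell\,\mathbb E_1q'\le k_\ell(2\rho_\ell)^ze^{\tau z(z+1)/2}.$$
The exponent of the right side is $\alpha_\ell-bz+\gamma z(z+1)/2$. Its minimum over $z\in[0,1]$ is $s_\ell+h(\gamma)$.

Finally,
$$k_\ell-\psi_\ell(\tau)=k_\ell\,\mathbb E_1(1-q')\ge\frac{k_\ell}2\,\mathbb P_1\Big(\mathcal R\le\frac{1-\rho_\ell}{\rho_\ell}\Big)=n^{\alpha_\ell-(\gamma/2-b)_+^2/(2\gamma)+o(1)} .$$
This exponent is positive exactly when $\gamma<2(\sqrt{a_\ell}+\sqrt{\alpha_\ell})^2$. ∎
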